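# Nonlinear Conjugate Gradient, Limited Memory BFGS and BFGS Methods with Exact Line Search Do Not Inherit the Eigenvalue Clustering Bounds of the Linear Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear conjugate gradient method is fast when the eigenvalues are clustered, and this fact is often used to design and explain nonlinear conjugate gradient and quasi-Newton algorithms. We prove that the corresponding iteration bounds are false for these algorithms, even on smooth strongly convex functions whose Hessian has the same clusters, with the same invariant subspaces, at every point. The line search is exact, the start is standard, and the dimension of the examples may grow with the number of iterations. Let $\kappa$ be the condition number. First, for every memory $M$ there is a constant $K=K(M)$ such that, with one isolated eigenvalue $1/\kappa$ and all the others in $[1/K,1]$, the limited memory BFGS method needs $O(\ln\kappa)$ iterations on quadratics but can need $\Omega(\kappa)$ on nonquadratic functions. This holds for every scaling parameter, and the case $M=1$ includes the Dai–Kou family. Second, for a suitable family of many clusters of relative width $\delta$, the full BFGS method and even exact minimization over the span of all gradients need $O(\kappa^{1/2-c\delta}\ln\kappa)$ iterations on quadratics but can need $\Omega(\sqrt\kappa)$ on nonquadratic functions. Here $c>0$ is a small absolute constant. On both classes a truncated Newton method keeps the bound for quadratics up to a logarithmic factor.

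**Keywords** Unconstrained optimization · Conjugate gradient method · Limited memory BFGS · Self-scaling · Eigenvalue clustering · Worst-case complexity

**Mathematics Subject Classification** 90C30 · 90C53 · 65K05

## 1 Introduction

The speed of the linear conjugate gradient method [1] depends on the whole spectrum of the matrix, and not only on the condition number $\kappa$. An isolated small eigenvalue costs a number of iterations proportional to $\ln\kappa$, and gaps inside the spectrum shorten the computation [2]. The self-scaling memoryless BFGS method [3], the methods of Hager and Zhang [4] and of Dai and Kou [5], the limited memory BFGS method [6] and the full BFGS method [7] all reduce to the linear method on quadratics when the line search is exact. It is therefore natural to expect that they profit from clustered eigenvalues on other functions too. Andrei [8] takes this expectation as the motivation for his scaling parameters in the Dai–Kou family.

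For specially designed methods, clustering is known to help. Kelner et al. [9] consider sums of $m$ strongly convex functions acting on unknown orthogonal subspaces. For fixed $m$, their interleaved gradient steps nearly match the lower bound for quadratics. They also note that the theory of nonlinear conjugate gradient and limited memory methods is incomplete in this respect. Oymak [10] treats two weakly coupled clusters, and Goujaud et al. [11] obtain local results for cyclical stepsizes.

For the classical methods several negative results are known. Crowder and Wolfe [12] showed that a wrong first direction destroys finite termination. Das Gupta et al. [13] computed worst cases of the Polak–Ribière–Polyak and Fletcher–Reeves methods over all smooth strongly convex functions. Knyazev and Lashuk [14] proved that a variable preconditioner can reduce the linear method to the speed of steepest descent. Closest to our first theorem, Kuruzov, Dorofeev and Gasnikov [15] give smooth examples on which subspace optimization stays slow on a quadratic with two eigenvalues, because of memory acquired before it enters the quadratic region.

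In this paper we test the expectation on the favorable class of [9], where the clusters are present everywhere and their invariant subspaces never move. We prove that it fails in two ways.

1) With any fixed memory, one isolated eigenvalue can raise the worst-case number of iterations from order $\ln\kappa$ to order $\kappa$, which is the order for steepest descent. The other cluster has a condition number depending only on the memory.

2) Unlimited memory does not restore the bounds. Gaps that are a small fixed fraction of the neighboring clusters improve the exponent of $\kappa$ on quadratics. On nonquadratic functions they give these methods no improvement at all.

To our knowledge both statements are new. As in Powell's counterexamples [16], we prescribe the iterates first and construct the function afterwards, here by the interpolation theorem of Taylor, Hendrickx and Glineur [17]. The second proof is related in spirit to Greenbaum's comparison of perturbed recurrences with exact ones on wider clusters [18], but it goes in the opposite direction.

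Section 2 introduces the methods, the function class and two tools. Section 3 treats memoryless and limited memory methods, and Section 4 treats unlimited memory. Section 5 compares them with the truncated Newton method and states the limits of the results.

## 2 The Methods and the Functions with Clustered Hessian

Consider the minimization of $f:\mathbb R^n\to\mathbb R$ with minimizer $x^*$. The norm is Euclidean, and *accuracy* $\varepsilon\in(0,1)$ means $\|x_k-x^*\|\le\varepsilon\|x_0-x^*\|$. Let
$$\Sigma=\bigcup_{i=1}^m[\mu_i,L_i],\qquad 0<\mu_1\le L_1<\mu_2\le\dots\le L_m,$$
and put $\mu=\mu_1$, $L=L_m$, $\kappa=L/\mu$.

**Assumption 2.1:** $f(x)=\sum_{i=1}^m f_i(\Pi_ix)$, where the $\Pi_i$ are the projections of an orthogonal decomposition of $\mathbb R^n$, each $f_i$ is $C^\infty$, and $\mu_iI\preceq\nabla^2f_i\preceq L_iI$ everywhere.

Thus the eigenvalues of $\nabla^2f(x)$ lie in $\Sigma$ for every $x$. Every quadratic with spectrum in $\Sigma$ satisfies the assumption. For such a quadratic the linear conjugate gradient iterates satisfy the standard bound
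$$\|x_k-x^*\|\le\sqrt\kappa\,\max_{t\in\Sigma}|P(t)|\;\|x_0-x^*\| \tag{1}$$
for every polynomial $P$ of degree at most $k$ with $P(0)=1$.

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$. The first direction is $d_0=-g_0$. The line search is exact, so $g_{k+1}^Ts_k=0$. The Dai–Kou family uses $d_{k+1}=-g_{k+1}+\beta_kd_k$ with
$$\beta_k=\frac{g_{k+1}^Ty_k}{y_k^Td_k}-\left(\tau_k+\frac{\|y_k\|^2}{y_k^Ts_k}-\frac{y_k^Ts_k}{\|s_k\|^2}\right)\frac{g_{k+1}^Ts_k}{y_k^Td_k}. \tag{2}$$
It contains the method of [4] and the three methods of [8]. Under exact line search the truncations in [4, 5, 8] leave a nonnegative $\beta_k$ unchanged. Powell's restart [19] sets $\beta_k=0$ when $|g_{k+1}^Tg_k|>0.2\|g_{k+1}\|^2$.

The limited memory method L-BFGS($M$) uses $d_k=-H_kg_k$. The matrix $H_k$ is obtained from $I/\tau_k$, with any $\tau_k>0$, by BFGS updates with the pairs $(s_l,y_l)$, $\max\{0,k-M\}\le l<k$. The case $M=1$ is the self-scaling memoryless BFGS method.

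**Proposition 2.1** *Suppose that $g_i^Ts_l=0$ whenever $0<i-l\le M$ and $i\le k$. Then the L-BFGS($M$) direction $d_k$ is a positive multiple of*
$$-g_k+\sum_{l=\max\{0,k-M\}}^{k-1}\frac{g_k^Ty_l}{y_l^Ts_l}\,s_l. \tag{3}$$
*With $M=1$, (3) is also the direction given by (2), for every $\tau_k$.*

**Proof** If $H^+$ is the BFGS update of $H$ by a stored pair, then $s_l^Tg_k=0$ gives
$$H^+g_k=Hg_k-\frac{y_l^THg_k}{y_l^Ts_l}s_l.$$
By induction over the updates, $\tau_kHg_k-g_k$ is a combination of the older stored steps. These are orthogonal to $y_l$, so $\tau_ky_l^THg_k=y_l^Tg_k$, and (3) follows. In (2) the second term vanishes. ■

**Proposition 2.2** *Let $0<a<b$, and let finitely many triples $(z_i,r_i,\phi_i)$ satisfy, for all $i,k$,*
$$\phi_i-\phi_k-r_k^T(z_i-z_k)\ge\frac a2\|z_i-z_k\|^2+\frac{\|r_i-r_k-a(z_i-z_k)\|^2}{2(b-a)}. \tag{4}$$
*Then for any $a'<a$ and $b'>b$ there is a $C^\infty$ function $\phi$ with $\phi(z_i)=\phi_i$, $\nabla\phi(z_i)=r_i$ and $a'I\preceq\nabla^2\phi\preceq b'I$ everywhere.*

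**Proof** By [17], (4) is equivalent to the existence of an $a$-strongly convex interpolant with $b$-Lipschitz gradient. Mollify it. The Hessian then lies between $aI$ and $bI$, and the values and gradients at the $z_i$ converge to the data as the radius tends to zero. Correct the remaining errors by affine functions multiplied by fixed cutoff functions around the distinct points $z_i$. These corrections tend to zero in $C^2$. ■

## 3 Memoryless and Limited Memory Methods with One Isolated Eigenvalue

**Theorem 3.1** *For every $M\ge1$ there are constants $K$, $C$ and $\kappa_0$, depending only on $M$, with the following property. Let $\kappa\ge\kappa_0$ and $\Sigma=\{1/\kappa\}\cup[1/K,1]$. Consider L-BFGS($M$) with exact line search and arbitrary positive scaling parameters.*

*(i) On every quadratic with spectrum in $\Sigma$ it reaches accuracy $\varepsilon$ within $2+\sqrt K\ln(2\kappa/\varepsilon)$ iterations.*

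*(ii) For every $N$ there are a dimension, a starting point and a $C^\infty$ function*
$$f(t,z)=\frac{t^2}{2\kappa}+\phi(z),\qquad t\in\mathbb R,\qquad K^{-1}I\preceq\nabla^2\phi\preceq I,$$
*for which*
$$\|x_k-x^*\|\ge\tfrac12\,(1-C/\kappa)^k\,\|x_0-x^*\|,\qquad 0\le k\le N. \tag{5}$$

*For $M=1$ both statements also hold for the family (2), with or without truncation and Powell's restart.*

The construction makes the gradients look like conjugate gradient residuals, except at every $(M+1)$-st step. At such a step the oldest stored pair cancels the accumulated momentum.

**Proof** On quadratics these methods produce the linear conjugate gradient iterates, by Proposition 2.1. For (i), use in (1) the product of $1-\kappa t$ and the normalized Chebyshev polynomial of degree $k-1$ for $[1/K,1]$. Its modulus on $\Sigma$ is at most $2\kappa e^{-2(k-1)/\sqrt K}$.

We prove (ii) in five steps. Put
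$$p=M+1,\qquad w^2=\frac1{28p},\qquad T=9p,\qquad R=\frac{8p}{w^2}.$$
A large $\Gamma$ will be fixed in Step 4, and $\rho\le1$ will be close to $1$. For $k\in\mathbb Z$ let $e(k)=p\lfloor k/p\rfloor$. Let $\Gamma_k=1$ if $p\mid k$ and $\Gamma_k=\Gamma$ otherwise, and put $\gamma_k^2=\rho^{2k}\Gamma_k$. The bracket $[\,\cdot\,]$ equals $1$ if the statement inside is true, and $0$ otherwise.

*Step 1: the gradients.* Define a symmetric matrix $\Omega$ on $\mathbb Z\times\mathbb Z$ by $\Omega_{kk}=\Gamma_k$ and
$$\Omega_{k,k-M}=\rho^M,\qquad \Omega_{k,k-p}=-\rho^{M-1}/\Gamma\qquad\text{if }p\mid k.$$
All other entries below the diagonal are zero. Put $\Theta_{ij}=\Omega_{ij}-w^2[\,|i-j|\le3p\,]$.

The matrix $(\Theta_{ij}/\sqrt{\Gamma_i\Gamma_j})$ differs from the identity by a matrix with absolute row sums at most $(6p+1)w^2+\Gamma^{-1/2}+2/\Gamma$. For large $\Gamma$ this is less than $1$. Hence there are vectors $u_k$ in a Hilbert space with $u_i^Tu_j=\rho^{i+j}\Theta_{ij}$. In the direct sum of $R$ copies of that space define
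$$r_k=c_\rho\,(u_k-u_{k-aT})_{a=1}^R,\qquad c_\rho^{-2}=\sum_{a=1}^R(1+\rho^{-2aT}),$$
and set $g_k=(w\rho^k,r_k)$. The matrix $\Theta$ is invariant under a shift of both indices by $p$, and $T>6p$. Therefore
$$g_i^Tg_j=\rho^{i+j}\Omega_{ij}\qquad\text{for }|i-j|\le3p. \tag{6}$$

*Step 2: the directions.* Let $J_l=\{j: e(l)-M<j\le l\}$. The only multiple of $p$ in $J_l$ is $e(l)$. For $l\ge0$ put
$$S_l=-\sum_{j\in J_l,\ j\ge0}g_j/\gamma_j^2.$$
By (6), $g_l^TS_l=-1$. Moreover
$$g_k^TS_l=0\qquad\text{for }0<k-l\le M. \tag{7}$$
Indeed, if $p\nmid k$, then $g_k$ is orthogonal to every term of $S_l$. If $p\mid k$, then only $j=k-M$ and $j=k-p$ contribute. Both belong to $J_l$, and the two values of $g_k^Tg_j/\gamma_j^2$ are $\pm\rho^{2M}/\Gamma$.

In particular $y_l^TS_l=1$. By (6), $g_k^Tg_j=0$ for $k-M\le j<k$, except that $g_k^Tg_{k-M}=\gamma_k^2$ when $p\mid k$. So if the earlier steps $s_l$ are positive multiples of the $S_l$, then for $k\ge1$ the vector (3) equals
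$$-g_k+\gamma_k^2S_{k-1}-[\,p\mid k\,]\,\gamma_k^2S_{k-M}=\gamma_k^2S_k. \tag{8}$$

*Step 3: the points.* Let $\omega_l=\sum_{j\in J_l}\rho^{l-j}/\Gamma_j$, and let $\omega_l^+$ be the same sum restricted to $j\ge0$. Choose $s_l=\rho^{2l}S_l/\omega_l^+$. Its first coordinate is $-w\rho^l$. For $\rho<1$ this equals $t_{l+1}-t_l$, where
$$t_l=w\rho^l/(1-\rho).$$
For all integers $l,k$ define
$$\sigma_l=-\frac{\rho^{2l}}{\omega_l}\sum_{j\in J_l}\frac{u_j}{\gamma_j^2},\qquad \bar z_k=c_\rho\Big(\sum_{l=k-aT}^{k-1}\sigma_l\Big)_{a=1}^R.$$
Then $\bar z_{l+1}-\bar z_l=-(\rho^{2l}/\omega_l)\sum_{j\in J_l}r_j/\gamma_j^2$. For $l\ge p$ this is the second component of $s_l$. Put $z_k=\bar z_k$ for $k\ge p$, and define $z_{p-1},\dots,z_0$ backwards so that $z_{l+1}-z_l$ is the second component of $s_l$. The points $x_k=(t_k,z_k)$ then satisfy $x_{k+1}=x_k+s_k$.

*Step 4: a strict inequality at $\rho=1$.* The vectors $r_k$ and $z_k$ are also defined for $\rho=1$. We claim that for $\rho=1$ and large $\Gamma$,
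$$r_k^Tz_k\ge\tfrac14,\qquad r_k^T(z_k-z_i)\ge\tfrac12w^2\qquad(i,k\ge0,\ i\ne k). \tag{9}$$
Let $F(k,i)=\sum_{l<i}u_k^T\sigma_l$, which is a finite sum. Shift invariance gives
$$r_k^T\bar z_i=F(k,i)-\frac1{2R}\sum_{0<|a|\le R}F(k,i+aT). \tag{10}$$

Let $\Gamma\to\infty$. Up to shifts only finitely many distinct quantities occur, so all limits are uniform in the indices. We have $\omega_l\to1$ and
$$u_k^T\sigma_l\ \longrightarrow\ w^2\,[\,|k-e(l)|\le3p\,]-[\,e(l)-M\le k\le l\,].$$
The first bracket is $1$ for at most $7p$ values of $l$, including $l=k-1$. The second is $1$ on an interval of at most $2p$ values that starts at $l=k$. Since $7pw^2=1/4$, the limit of $F$ has these properties:

- $0\le F(k,i)\le F(k,k)-w^2$ for $i<k$, and $F(k,i)=0$ for $i\le k-4p$.
- $-2p\le F(k,i)\le-3/4$ for $i>k$, and $F(k,i)$ is a constant $-B_k$ for $i\ge k+4p$.

For a given $i$, at most one of the numbers $i+aT$, $a\in\mathbb Z$, is within $4p$ of $k$. So in the limit the right side of (10)

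- equals $F(k,i)+B_k/2$ if $|i-k|\le4p$;
- is at most $B_k/2+p/R$ if $i<k-4p$;
- is at most $p/R$ if $i>k+4p$.

Consequently, in the limit,
$$r_k^T\bar z_k\ge\tfrac38,\qquad r_k^T(\bar z_k-\bar z_i)\ge w^2-p/R\qquad(i\ne k). \tag{11}$$

It remains to replace $\bar z_i$ by $z_i$ for $0\le i<p$. We have
$$z_i-\bar z_i=\sum_{l=i}^{p-1}\Big\{\Big(\frac1{\omega_l^+}-\frac1{\omega_l}\Big)\sum_{j=0}^{l}\frac{r_j}{\Gamma_j}-\frac1{\omega_l\Gamma}\sum_{-M<j<0}r_j\Big\},$$
$$r_k^Tr_j=\Theta_{kj}-\frac1{2R}\sum_{0<|a|\le R}\Theta_{k,j+aT}.$$
The numbers $r_k^Tr_j/\Gamma_j$ are bounded, and $1/\omega_l^+-1/\omega_l\to0$. For $k\ge0$ and $-M<j<0$, the limit of $r_k^Tr_j/\Gamma$ is zero, except for at most one $j$, where it is $-1/(2R)$. Hence $|r_k^T(z_i-\bar z_i)|\le p/(2R)$ in the limit. Since $p/R=w^2/8$, (11) gives (9) for all large $\Gamma$. Fix such a $\Gamma$. It depends only on $M$.

*Step 5: the function.* Let $\rho<1$ and $\phi_k=\rho^{2k}/8$. Add the triple $(z_\infty,r_\infty,\phi_\infty)=(0,0,0)$, with the convention $\rho^\infty=0$.

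We have $r_k^Tz_i=0$ for $|i-k|>2RT$. By shift invariance, the quantities $\rho^{-i-k}r_k^Tz_i$, $\rho^{-2k}\|r_k\|^2$ and $\rho^{-2k}\|z_k\|^2$ form a finite family of continuous functions of $\rho$. For $i\ne k$ put
$$D_{ik}=\phi_i-\phi_k+r_k^Tz_k-r_k^Tz_i.$$
If $|i-k|\le2RT$, then by (9) the quotient $D_{ik}/\rho^{2k}$ has a limit of at least $w^2/2$ as $\rho\to1$. In all other cases $D_{ik}\ge\rho^{2i}/8+(1/5-1/8)\rho^{2k}$ for $\rho$ near $1$. So there is $c\in(0,1]$, depending only on $M$, such that for all $\rho$ near $1$
$$D_{ik}\ge c\,\big(\|z_i-z_k\|^2+\|r_i-r_k\|^2\big).$$
This implies (4) with $a=c$ and $b=c+2/c$.

Apply Proposition 2.2 to the indices $0,\dots,N,\infty$, in the finite-dimensional span of their data. We obtain $\phi$ with $(c/2)I\preceq\nabla^2\phi\preceq CI$, where $C=2b$. The function
$$\tilde f(t,z)=\tfrac12(1-\rho)t^2+\phi(z)$$
has minimizer $0$ and gradient $g_k$ at $x_k$.

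By induction the method started at $x_0$ generates $x_0,\dots,x_N$. Indeed, its direction is a positive multiple of $S_k$ by Proposition 2.1, (7) and (8). The point $x_{k+1}$ is the minimizer on that line by (7). For $M=1$ the parameter (2) is nonnegative, and Powell's test is met only at steps where it is already zero. So truncation and restarts change nothing.

Since $z_0$ stays bounded and $t_0\to\infty$ as $\rho\to1$, we have $\|x_k\|\ge\rho^kt_0\ge\frac12\rho^k\|x_0\|$. Finally take $f=\tilde f/C$, which has the same iterates, together with $K=2C/c$ and $\rho=1-C/\kappa$. This proves (5). ■

## 4 Methods with Unlimited Memory and Many Clusters

We say that a method is *of conjugate gradient type* if it has two properties.

1) It is deterministic, and in each iteration it learns about $f$ only through finitely many values, gradients, and exact minimizers over lines or affine subspaces.

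2) On every strictly convex quadratic it produces the linear conjugate gradient iterates. All the points that it evaluates or obtains lie on the *search lines*, that is, the lines through consecutive iterates produced so far.

With exact line search, this class contains all the methods of Section 2 and the full BFGS method started from a multiple of the identity [7]. It contains exact minimization over $x_0+\operatorname{span}\{g_0,\dots,g_k\}$. It also allows any finite line search procedure that is exact on quadratics.

We first show that the standard worst-case quadratic for the whole interval $[\mu,L]$ (see [20]) can be imitated on its search lines by a function whose Hessian avoids all the gaps. Let $A_n$ be the $n\times n$ tridiagonal matrix with diagonal entries $(L+\mu)/2$ and off-diagonal entries $-(L-\mu)/4$. Put
$$q_n(x)=\tfrac12x^TA_nx-e_1^Tx,\qquad x_0=0.$$

**Proposition 4.1** *There is an absolute constant $\eta\in(0,1/10]$ with the following property. Suppose that*
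$$\mu_i<L_i\le2\mu_i\quad(i\le m),\qquad \mu_{i+1}-L_i\le\eta\,(L_i-\mu_i)\quad(i<m). \tag{12}$$
*Then for every $N$, every sufficiently large $n$, and every finite set $X$ on the first $N$ search lines of $q_n$, there is a function $f$ satisfying Assumption 2.1 that has the same minimizer as $q_n$ and the same values and gradients on $X$.*

**Proof** Add the minimizer of $q_n$ to $X$. The gradient at the $k$-th conjugate gradient iterate is a multiple of $e_{k+1}$. So the difference $y$ of the gradients at two points of $X$ has at most four nonzero coordinates, all among the first $N+1$. The difference of the two points is $s=A_n^{-1}y$.

Put
$$t(\theta)=\frac{L+\mu}2-\frac{L-\mu}2\cos\theta,\qquad \theta_l=\frac{l\pi}{n+1},\qquad Y(\theta)=\sum_jy^{(j)}\sin j\theta,$$
where $y^{(j)}$ are the coordinates of $y$. The eigenvalues of $A_n$ are the $t(\theta_l)$. The corresponding components of $y$ are $\sqrt{2/(n+1)}\,Y(\theta_l)$.

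Let $\Pi_i$ be the spectral projection for the band $B_i=[\mu_i,\mu_{i+1})$, with $B_m=[\mu_m,L]$. Then $q_n$ is a sum of quadratics on the ranges of the $\Pi_i$. Put $\ell_i=L_i-\mu_i$, $a=\mu_i+\eta\ell_i$ and $b=L_i-\eta\ell_i$. For the data of the $i$-th quadratic, the left side of (4) is $\frac12y^T\Pi_is$. So (4) becomes $(y-as)^T\Pi_i(bs-y)\ge0$, that is,
$$\frac{\pi}{n+1}\sum_{t(\theta_l)\in B_i}\psi(\theta_l)Y(\theta_l)^2\ge0,\qquad \psi=\frac{(t-a)(b-t)}{t^2}. \tag{13}$$

Let $\Phi$ and $\Phi'$ be the $\theta$-intervals corresponding to $B_i$ and to the middle third of $[\mu_i,L_i]$. By (12),
$$\psi\ge-2\eta\,\ell_i^2/\mu_i^2\ \text{ on }\Phi,\qquad \psi\ge\ell_i^2/(72\mu_i^2)\ \text{ on }\Phi'.$$
To compare their lengths, let $v(t)=d\theta/dt=((t-\mu)(L-t))^{-1/2}$. Let $B_i$ have endpoints $t_-,t_+$ and midpoint $t_0$. On $B_i$,
$$\frac{v(t_0)}2\le v(t)\le\frac{(t_+-t_-)\,v(t_0)}{\sqrt{(t-t_-)(t_+-t)}}.$$
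Since $t_+-t_-\le1.1\,\ell_i$, integration gives $|\Phi'|\ge|\Phi|/21$.

The Turán–Nazarov inequality [21] states that a combination $Y$ of $r$ exponentials $e^{\mathrm i\lambda\theta}$ with real frequencies satisfies
$$\sup_I|Y|\le(C|I|/|E|)^{r-1}\sup_E|Y|$$
for every interval $I$ and every subset $E\subset I$ of positive measure, with $C$ absolute. Here $r\le8$. Take $I=\Phi$, and let $E$ be the part of $\Phi'$ where $Y^2$ is at most twice its mean over $\Phi'$. Then $|E|\ge|\Phi'|/2$, so $\int_\Phi Y^2\le C_0\int_{\Phi'}Y^2$ with $C_0$ absolute. Choose $\eta\le1/10$ with $2\eta C_0<1/72$. Then
$$\int_\Phi\psi Y^2\,d\theta>0\qquad\text{whenever }y\ne0.$$

The unit vectors of $\mathbb R^{N+1}$ with at most four nonzero coordinates form a compact set. On it the Riemann sums (13) converge uniformly to this integral. So (13) holds for all $i$ once $n$ is large, independently of $X$. Proposition 2.2 with $a'=\mu_i$ and $b'=L_i$ gives the functions $f_i$. ■

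Next we show that on quadratics the benefits of the gaps multiply. Let $G$ be the Green function of the complement of $\Sigma$ with pole at infinity. We use standard facts of potential theory [22]. Their connection with iteration counts is surveyed in [23].

**Proposition 4.2** *Let $\ell=\min_i(L_i-\mu_i)>0$ and $\eta_j=(\mu_{j+1}-L_j)/(\mu_{j+1}+L_j)$. There are absolute constants $c,C>0$ such that*
$$G(0)\ge\kappa^{-1/2}\prod_{j=1}^{m-1}(1+c\,\eta_j^2), \tag{14}$$
*and for every $k\ge1$ some polynomial $P$ of degree $k$ with $P(0)=1$ satisfies*
$$\max_\Sigma|P|\le C\,k^2\,(L/\ell)\,e^{-kG(0)}. \tag{15}$$

**Proof** Let the $j$-th gap have midpoint $a_j$ and half-length $h_j=\eta_ja_j$. The function $G$ is positive and harmonic off $\Sigma$. Harnack's inequality in $\mathbb C\setminus[0,\infty)$ gives $G(a_j+\mathrm ia_j)\ge c_1G(-a_j)$ with $c_1$ absolute. By the Poisson representation in the upper half-plane, $G(a_j+\mathrm iy)/y$ is nonincreasing in $y$. Harnack's inequality in the disc $|z-a_j|<h_j$ now yields
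$$G(t)\ge\tfrac19\,G(a_j+\mathrm ih_j/2)\ge\tfrac1{18}c_1\eta_jG(-a_j)\qquad\text{for }|t-a_j|\le h_j/2. \tag{16}$$

Let $G_0$ be the Green function for $[\mu,L]$. The difference $G-G_0$ is bounded and harmonic off $[\mu,L]$. Hence, for $0\le\lambda\le L$,
$$G(-\lambda)=G_0(-\lambda)+\int_\mu^L\frac{\sqrt{(\mu+\lambda)(L+\lambda)}\;G(t)\,dt}{\pi(t+\lambda)\sqrt{(t-\mu)(L-t)}},$$
and
$$G_0(-\lambda)=2\operatorname{artanh}\sqrt{\frac{\mu+\lambda}{L+\lambda}}\ge\sqrt{\frac{\mu+\lambda}{L}}.$$
Put $u(\lambda)=G(-\lambda)/\sqrt{\mu+\lambda}$. Keep in the integral only the middle halves of the gaps with $a_j>\lambda$. There $t\le2a_j$, so (16) gives
$$u(\lambda)\ge L^{-1/2}+c\sum_{a_j>\lambda}\eta_j^2\,u(a_j).$$
Induction from the highest gap downwards gives $u(0)\ge L^{-1/2}\prod_j(1+c\eta_j^2)$, which is (14).

For (15), scale so that $L=1$. Let $\nu$ be the equilibrium measure of $\Sigma$ and $U(z)=\int\ln|z-s|\,d\nu(s)$. Then $U(0)-U(t)=G(0)$ for $t\in\Sigma$. On each cluster, $\nu$ is dominated by the arcsine measure of that cluster. So $\nu([t-h,t+h])\le C_1\sqrt{h/\ell}$ for $h\le\ell$.

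Divide $[\mu,1]$ into consecutive intervals $I_1,\dots,I_k$ of mass $1/k$, with right endpoints $t_1,\dots,t_k$. Clearly $\sum_j\ln t_j\ge kU(0)$. Let $t\in I_l\cap\Sigma$. We have $|t-t_j|\le|t-s|$ for $s\in I_j$ when $j<l$, and for $s\in I_{j+1}$ when $l\le j<k$. Also $|t-t_k|\le1$. With $h_0=\ell/k^2$ it follows that
$$\sum_j\ln|t-t_j|-kU(t)\le k\int_{I_l}\ln\frac1{|t-s|}\,d\nu(s)\le\ln\frac1{h_0}+k\int_0^{h_0}C_1\sqrt{\frac h\ell}\,\frac{dh}h=\ln\frac{k^2}\ell+2C_1.$$
So $P(t)=\prod_j(1-t/t_j)$ satisfies (15). ■

**Theorem 4.1** *Let $\eta$ be the constant of Proposition 4.1. There are absolute constants $c,C>0$ with the following property. For $0<\delta\le1$ and $m\ge1$, let $\Sigma$ consist of the clusters*
$$\mu_i=(1+\delta+\eta\delta)^{i-1},\qquad L_i=(1+\delta)\mu_i,\qquad i=1,\dots,m. \tag{17}$$
*Consider any method of conjugate gradient type.*

*(i) On every quadratic with spectrum in $\Sigma$ it reaches accuracy $\varepsilon$ within $C\kappa^{1/2-c\delta}\ln\big(2\kappa/(\delta\varepsilon)\big)$ iterations.*

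*(ii) For every $N$ there are a dimension, a starting point and a function satisfying Assumption 2.1 for which*
$$\|x_k-x^*\|\ge\frac12\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|x_0-x^*\|,\qquad 0\le k\le N. \tag{18}$$

*Statement (ii) holds more generally for every $\Sigma$ satisfying (12).*

**Proof** For the clusters (17) we have $\eta_j\ge\eta\delta/5$, $m\ge(\ln\kappa)/(2\delta)$ and $L/\ell=\kappa/\delta$. So (14) gives $G(0)\ge\frac12\kappa^{-1/2+c\delta}$ with an absolute $c\in(0,1/2]$. Now (1) and (15) give (i).

The clusters (17) satisfy (12). For (ii), take $n$ large and run $N$ iterations of the method on $q_n$. Let $X$ be the set of all points that it evaluates or obtains, and let $f$ be given by Proposition 4.1. On $f$ the method receives the same values and gradients. It also obtains the same minimizers over lines and subspaces, because $f$ is strictly convex and has the same gradients at those points. So it makes the same $N$ iterations.

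With $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the $j$-th coordinate of $x^*$ is proportional to $\rho^j-\rho^{2n+2-j}$. Only the first $k$ coordinates of $x_k$ can be nonzero. The norm of the remaining coordinates of $x^*$, divided by $\|x^*\|$, tends to $\rho^k$ as $n\to\infty$. This proves (18). ■

For fixed $\delta$ and $\varepsilon<1/2$, the number $m$ is of order $\ln\kappa$. So the ratio between the two iteration counts in Theorem 4.1 grows exponentially with the number of clusters.

## 5 Comparison with the Truncated Newton Method

The functions of Theorems 3.1 and 4.1 are not hard for every method. The next proposition is a standard estimate for the truncated Newton method [24], included for comparison.

**Proposition 5.1** *Suppose that Assumption 2.1 holds and that $L_i\le K\mu_i$ for all $i$. Let $k_\Sigma$ be the least degree of a polynomial with $P(0)=1$ and $|P|\le1/2$ on $\Sigma$. At a point $x$ put $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Let $d$ be the result of $k_\Sigma$ linear conjugate gradient steps for $Hd=-g$, started from zero. Then*
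$$f(x+d/K)-f(x^*)\le\Big(1-\frac3{4K^2}\Big)\big(f(x)-f(x^*)\big).$$

**Proof** All Hessians of $f$ lie between $H/K$ and $KH$. The optimality of the linear method in the $H$-norm gives $-g^Td=d^THd\ge\frac34g^TH^{-1}g$. Hence
$$f(x+d/K)\le f(x)-\frac3{8K}\,g^TH^{-1}g.$$
On the other hand, $f(x)-f(x^*)\le\frac K2\,g^TH^{-1}g$. ■

The table collects the worst-case bounds for a fixed accuracy $\varepsilon<1/2$ and fixed $M$ or $\delta$. The last column counts gradients and Hessian–vector products.

| Clusters and methods | Quadratics | Assumption 2.1 | Truncated Newton under Assumption 2.1 |
|---|---|---|---|
| Theorem 3.1, limited memory | $O(\ln\kappa)$ | $\Omega(\kappa)$ | $O(\ln^2\kappa)$ |
| Theorem 4.1, conjugate gradient type | $O(\kappa^{1/2-c\delta}\ln\kappa)$ | $\Omega(\sqrt\kappa)$ | $O(\kappa^{1/2-c\delta}\ln^2\kappa)$ |

The results have the following limits.

1) They concern the stated classes of methods. They are not lower bounds for all first-order methods.

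2) They are worst-case statements for exact line searches, and the examples depend on $N$. They do not contradict the numerical comparisons of scaling parameters under inexact line searches in [8].

3) In Theorem 3.1 the constant $K$ depends on $M$, and we do not prove the result for an arbitrarily narrow upper cluster. In Theorem 4.1 the clusters may be arbitrarily narrow, but the gaps are narrower still. The constant $c$ is small, and we have not computed it.

## 6 Conclusions

Agreement with the linear conjugate gradient method on quadratics does not transfer its clustering bounds to other functions, even when the clusters and their invariant subspaces are the same at every point. Under exact line search, every fixed memory admits examples with one isolated eigenvalue on which the iteration count rises from order $\ln\kappa$ to order $\kappa$. No scaling parameter prevents this. With many clusters, a polynomial loss remains for every method of conjugate gradient type, including BFGS and full subspace minimization. The truncated Newton method avoids both losses on the same classes.

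Three questions remain open. How much memory does L-BFGS need in order to exploit an isolated eigenvalue when the other cluster is fixed? Does the full BFGS method exploit a fixed number of clusters, independently of the dimension? What is the largest possible difference between the two exponents in Theorem 4.1?
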